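\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Sharp lower bounds for monotonizing operators and for the structural expectation of a non monotone function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\begin{abstract}
Dupuy, Loubes and Maza register non monotone curves by first making them increasing, through an operator that commutes with time warping. We determine how stable such an operator can be in the uniform norm. On curves with at most $r$ turning points, the best local Lipschitz constant is exactly $r+1$, half that of their operator. On a H\"older ball of order $\beta$, the best modulus of continuity has order $\eps^{\beta/(\beta+1)}$. If smoothness is replaced by the corresponding bound on the number of oscillations, every fixed operator loses a further factor $(\log(1/\eps))^{\beta/(\beta+1)}$ along a sequence $\eps\to0$, and one operator attains this rate for all $\beta$. No operator has the optimal order in both of the first two problems. Finally, for $m$ warped curves in a H\"older ball of order $\beta\geq1$, observed without noise on a grid of step $1/n$ and with no bound on the number of turning points, the minimax rate for the structural expectation is $m^{-1/2}+n^{-\beta^2/(\beta+1)}$.
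\end{abstract}
\noindent\textbf{Subject Class. MSC-2020}: 62R10, 62G05, 62C20, 26A45.
}

\section{Monotonization in the random warping model}\label{s_model}

Curves recorded on different individuals often go through the same events at different times. Their pointwise average blurs these events, so the curves have to be put on a common time scale before they are averaged. One way of doing this, which needs no reference curve, is to let each curve define its own clock. Since a curve is never observed exactly, the method is only as good as the stability of that clock.

Several clocks have been proposed. Landmarks such as extrema are used in \cite{KG}. Dupuy, Loubes and Maza \cite{DLM} prove a central limit theorem for increasing curves, and reduce other curves to this case by accumulating their total variation. The normalized total variation is studied by Chakraborty and Panaretos \cite{CP}, who obtain identifiability results and rates of convergence. Much earlier, Morse \cite{Morse} built a canonical parametrization that depends continuously on the curve. For some other group actions no continuous choice exists, see \cite{DLS}. Minimax rates for discretely sampled curves are given in \cite{CY} for the ordinary mean and in \cite{BG} for randomly shifted curves. We know of no earlier quantitative lower bound that applies to every clock.

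\medskip
Let $\cH$ be the group of increasing homeomorphisms of $[0,1]$. Let $\cF_r$ be the set of continuous functions on $[0,1]$ made of at most $r+1$ strictly monotone pieces, and let $\cF=\cF_\infty=\bigcup_r\cF_r$. The \emph{nodes} of $f\in\cF$ are $0$, $1$ and its turning points. Two curves with the same sequence of values at their nodes differ by an element of $\cH$. In the model of \cite{DLM}, one observes
\begin{equation}\label{model}
Y_{ij}=f\circ h_i^{-1}(j/n),\qquad i=1,\dots,m,\quad j=0,\dots,n,
\end{equation}
where $f\in\cF$ and the $h_i$ are independent copies of a random element $H$ of $\cH$. The target is the \emph{structural expectation} $f_{ES}=f\circ\phi^{-1}$, where $\phi=\bE H$. The reduction to increasing curves rests on the following property.

\begin{definition}
A \emph{monotonizing operator} assigns to each $f\in\cF$ a continuous strictly increasing function $\cG f:[0,1]\to\mathbb R$, in such a way that
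$$\cG(f\circ h)=(\cG f)\circ h\qquad\text{for all }h\in\cH.$$
We write $\tau_f:\mathbb R\to[0,1]$ for the inverse of $\cG f$, extended by $0$ on the left and by $1$ on the right. The \emph{registered curve} is $f^*=f\circ\tau_f$.
\end{definition}

No continuity or locality is required of $\cG$. We have $(f\circ h)^*=f^*$, and any rule that selects one representative among the warpings of each curve comes from such an operator. With $\|\cdot\|$ the uniform norm, we measure stability on a class $\mathcal C\subset\cF$ by
$$\omega(\cG,\mathcal C;\eps)=\sup\{\|f^*-g^*\|:\ f,g\in\mathcal C,\ \|f-g\|\leq\eps\}.$$
Our aim is to find how small this quantity can be made, and what this implies for the grid size in \eqref{model}. The lower bounds have a common source. A curve can lose oscillations at one end and gain as many at the other, and so return to its original shape. Meanwhile any clock must slide across the oscillations in the middle, although these have not changed.

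Section~\ref{s_finite} treats curves with a bounded number of turning points. Section~\ref{s_general} removes this bound. Section~\ref{s_grid} gives the minimax rate in model \eqref{model}. The theorems are proved in Appendix~\ref{s_proofs}. Throughout, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on the smoothness index $\beta$, unless stated otherwise.

\section{Study of a particular case: curves with a bounded number of turning points}\label{s_finite}

On $\cF_r$ registration can be Lipschitz, so we consider the local Lipschitz constant
$$\kappa_r(\cG)=\sup_{f\in\cF_r}\ \limsup_{g\to f,\ g\in\cF_r}\frac{\|f^*-g^*\|}{\|f-g\|}.$$
Let $V_f(t)$ be the total variation of $f$ on $[0,t]$. The operator of \cite{DLM}, the operator of \cite{CP} and a centered version are respectively
$$\cG_{\rm D}f=f(0)+V_f,\qquad \cG_{\rm N}f=\frac{V_f}{V_f(1)},\qquad \cG_{\rm C}f=V_f-\frac12V_f(1).$$
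The next theorem shows that the last one is optimal among all operators.

\begin{theorem}[Exact Lipschitz constant]\label{t_finite}
For every $r\geq0$ and every monotonizing operator $\cG$,
$$\kappa_r(\cG)\geq r+1.$$
Moreover $\kappa_r(\cG_{\rm C})=r+1$, while $\kappa_r(\cG_{\rm N})=2r+1$ and $\kappa_r(\cG_{\rm D})=2r+2$.
\end{theorem}

\section{Extensions to an unbounded number of turning points}\label{s_general}

\subsection{Smooth curves}

For $\beta>0$ put $b=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the maximum of $\|f\|,\dots,\|f^{(b)}\|$ and of the H\"older constant of order $\beta-b$ of $f^{(b)}$. Set
$$\Sigma^\beta=\{f\in\cF:\ \|f\|_\beta\leq1\}.$$

Total variation is too sensitive to small oscillations on this class. For small $\eps$, let $f$ and $g$ rise from $0$ and return to $0$ a number $N\asymp\eps^{-1/\beta}$ of times on $[0,1/2]$, with heights $2\eps$ and $\eps$ respectively. Let both then follow the same increasing arc from $0$ to $c$. For $\cG_{\rm D}$ and $y=4N\eps$ we find $f^*(y)=0$ and $g^*(y)=\min(c,2N\eps)$. Hence
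\begin{equation}\label{e_tv}
\omega(\cG_{\rm D},\Sigma^\beta;\eps)\geq c\min(1,\eps^{(\beta-1)/\beta}).
\end{equation}
We therefore turn to Wiener's variation of order $q=1+1/\beta$,
$$\cG_qf(t)=\sup_{0=t_0<\dots<t_k=t}\ \sum_{j=1}^k|f(t_j)-f(t_{j-1})|^q.$$
Its use as a time change is classical. The estimate \eqref{e_q2} below is an analogue of the stability of total persistence proved in \cite{CEHM}.

\begin{proposition}\label{p_wiener}
$\cG_q$ is a monotonizing operator. For $f,g\in\Sigma^\beta$ and $s<t$,
\begin{align}
|f(t)-f(s)|^q&\leq\cG_qf(t)-\cG_qf(s),\label{e_q1}\\
\|\cG_qf-\cG_qg\|&\leq2q(b+1)^2\|f-g\|.\label{e_q2}
\end{align}
\end{proposition}

\begin{proof}
Commutation with $\cH$ is clear. Adding $t$ to a partition of $[0,s]$ gives \eqref{e_q1} for every $f\in\cF$, hence strict monotonicity. Also $(\cG_qf(t))^{1/q}$ is a seminorm of $f(\cdot\wedge t)$ bounded by its total variation, so it is continuous in $t$.

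Merging adjacent increments that do not have opposite signs does not decrease the sum. So we may restrict to partitions whose increments $D_1,\dots,D_k$ alternate in sign. For $f\in\Sigma^\beta$, any such sequence of consecutive increments satisfies
\begin{equation}\label{e_alt}
\sum_j|D_j|^{1/\beta}\leq(b+1)^2.
\end{equation}
This is immediate if $\beta\leq1$ or $k\leq b$. Otherwise, let $J$ be a union of $b+1$ consecutive intervals. Then $f'$ has $b$ distinct zeros in $J$, so each of $f',\dots,f^{(b)}$ vanishes in $J$ by Rolle's theorem. Integrating, the oscillation of $f$ on $J$ is at most $|J|^\beta$. Every interval lies in at least one and at most $b+1$ such unions, so the sum is at most $(b+1)\sum_J|J|\leq(b+1)^2$.

Let $D_j'$ be the increments of $g$ on the same partition. By convexity,
$$|D_j|^q-|D'_j|^q\leq2q|D_j|^{1/\beta}\|f-g\|.$$
Summing, and then exchanging $f$ and $g$, gives \eqref{e_q2}.
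\end{proof}

\begin{theorem}[Optimal modulus on H\"older balls]\label{t_holder}
Let $\beta>0$ and $0<\eps\leq1$. Every monotonizing operator $\cG$, even one that depends on $\beta$ and $\eps$, satisfies
$$\omega(\cG,\Sigma^\beta;\eps)\geq c\,\eps^{\beta/(\beta+1)}.$$
For $q=1+1/\beta$, we have $\omega(\cG_q,\Sigma^\beta;\eps)\leq C\eps^{\beta/(\beta+1)}$.
\end{theorem}

By \eqref{e_tv}, $\cG_{\rm D}$ misses the optimal exponent. So does every operator that comes within a constant factor of Theorem~\ref{t_finite}.

\begin{theorem}[The two optimal rates are incompatible]\label{t_incomp}
Let $\beta>0$, and suppose that $\kappa_r(\cG)\leq A(r+1)$ for all $r$. There are $\gamma,c>0$, depending only on $A$ and $\beta$, such that
$$\omega(\cG,\Sigma^\beta;\eps)\geq c\,\eps^{\beta/(\beta+1+\gamma)},\qquad 0<\eps\leq1.$$
\end{theorem}

\subsection{Dropping smoothness}

Warping does not preserve smoothness, but it preserves the size of oscillations. Let $\mu_k(f)$ be the supremum of the $\delta>0$ for which there are $t_0<\dots<t_k$ whose increments $f(t_j)-f(t_{j-1})$ alternate in sign and have size at least $\delta$. Set $\mu_k(f)=0$ if there is no such $\delta$. Consider the warping invariant class
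$$\cO^\beta=\{f\in\cF:\ \mu_k(f)\leq k^{-\beta}\text{ for all }k\geq1\}.$$
By \eqref{e_alt}, $\Sigma^\beta$ is contained in a multiple of $\cO^\beta$. Set $\nu_0=0$ and
$$\nu_k(f,t)=\max_{0\leq s_1\leq t_1\leq\dots\leq s_k\leq t_k\leq t}\ \sum_{j=1}^k|f(t_j)-f(s_j)|,
\qquad \cG_{\rm har}f(t)=\sum_{k\geq1}\frac{\nu_k(f,t)}{k(k+1)}.$$
Here $\nu_k$ is the modulus of variation of \cite{Chan}, and $\cG_{\rm har}$ is close to the harmonic variation of \cite{Wat}. Both notions come from the theory of Fourier series. The operator has no tuning parameter.

\begin{proposition}\label{p_har}
$\cG_{\rm har}$ is a monotonizing operator. For $f,g\in\cO^\beta$, $s<t$ and every integer $K\geq1$,
\begin{align}
|f(t)-f(s)|&\leq\mu_K(f)+K\big(\cG_{\rm har}f(t)-\cG_{\rm har}f(s)\big),\label{e_h1}\\
\|\cG_{\rm har}f-\cG_{\rm har}g\|&\leq2(1+\log K)\|f-g\|+K^{-\beta}/\beta.\label{e_h2}
\end{align}
\end{proposition}

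\begin{proof}
Commutation and continuity follow as for $\cG_q$. We first show that, for $f\in\cF$,
\begin{equation}\label{e_nu}
\nu_k(f,t)-\nu_{k-1}(f,t)\leq\mu_k(f).
\end{equation}
Call the left side $\delta$, assume $\delta>0$, and take $k$ optimal intervals. Each increment has size at least $\delta$, since its interval may be dropped. If two successive increments have the same sign, the gap between them carries an opposite increment of size at least $\delta$, since the two intervals may be merged. If they have opposite signs, optimality forces $f(t_j)=f(s_{j+1})$. This produces at least $k$ alternating increments of size at least $\delta$, and proves \eqref{e_nu}.

Adding $[s,t]$ to $k-1$ intervals in $[0,s]$ now gives
\begin{equation}\label{e_nu2}
\nu_k(f,t)-\nu_k(f,s)\geq|f(t)-f(s)|-\mu_k(f).
\end{equation}
The weights with $k\geq K$ add up to $1/K$, so \eqref{e_h1} holds for every $f\in\cF$. Since $\mu_K(f)=0$ for large $K$, $\cG_{\rm har}f$ is strictly increasing.

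By \eqref{e_nu}, replacing $\nu_k$ by $\nu_{k\wedge K}$ lowers the series by at most $\sum_{j>K}j^{-\beta-1}\leq K^{-\beta}/\beta$. As $\nu_k$ is $2k$-Lipschitz in $f$, the modified series has Lipschitz constant at most $2\sum_{j\leq K}1/j$. This gives \eqref{e_h2}.
\end{proof}

The logarithm in \eqref{e_h2} cannot be avoided by another choice of operator.

\begin{theorem}[Optimal modulus on oscillation classes]\label{t_log}
For every $\beta>0$ and every monotonizing operator $\cG$,
$$\limsup_{\eps\to0}\frac{\omega(\cG,\cO^\beta;\eps)}{(\eps\log(1/\eps))^{\beta/(\beta+1)}}\geq c.$$
For every $\beta>0$ and $0<\eps\leq1/2$, we have $\omega(\cG_{\rm har},\cO^\beta;\eps)\leq C(\eps\log(1/\eps))^{\beta/(\beta+1)}$.
\end{theorem}

The logarithm is the cost of not knowing $\eps$. Indeed, if $\eps$ is given and $k=\lceil\eps^{-1/(\beta+1)}\rceil$, then \eqref{e_h2}, \eqref{e_nu2} and Lemma~\ref{l_upper} show that $\nu_k+\cG_{\rm har}$ has modulus at most $C\eps^{\beta/(\beta+1)}$ at this $\eps$. By homogeneity, $\cG_{\rm har}$ is also optimal up to the logarithmic factor on every $\Sigma^\beta$. We do not know whether a single operator can have the exact order on all H\"older balls.

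\section{An application: the grid size needed for the structural expectation}\label{s_grid}

For increasing curves, the rate $m^{-1/2}$ is obtained in \cite{DLM} when $n=m^{1/2+\alpha}$ with $\alpha>0$. We now ask how far this extends. For $\beta\geq1$ and $r\in\{0,1,\dots,\infty\}$, let $\mathcal P(\beta,r)$ be the set of pairs $(f,H)$ such that $f\in\cF_r$ and $f\circ H^{-1}\in\Sigma^\beta$ almost surely. Thus smoothness is assumed of the observed curves, and not of the warping functions.

\begin{theorem}[Minimax rate on a noiseless grid]\label{t_grid}
In model \eqref{model}, for $\beta\geq1$, $0\leq r\leq\infty$ and $m,n\geq1$,
$$\inf_{\widehat f}\ \sup_{\mathcal P(\beta,r)}\bE\|\widehat f-f_{ES}\|\ \asymp\ m^{-1/2}+\min\big(r+1,\,n^{\beta/(\beta+1)}\big)\,n^{-\beta}.$$
The lower bound remains true if $H$ and $H^{-1}$ are required to be Lipschitz, with a large enough constant depending only on $\beta$.
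\end{theorem}

The optimal estimator averages inverse clocks as in \cite{DLM}, using $\cG_{\rm C}$ or $\cG_q$. In the example behind the second term, all $m$ curves take the same values on the grid. Yet their structural expectation has a peak at a point where every one of them has a trough.

\begin{corollary}
Let $\beta\geq1$. The rate $m^{-1/2}$ is attainable uniformly over $\mathcal P(\beta,\infty)$ if and only if $n$ is at least of order $m^{(\beta+1)/(2\beta^2)}$. The choice $n=\lceil m^{1/2+\alpha}\rceil$ achieves this for every $\alpha>0$ if and only if $\beta\geq(1+\sqrt5)/2$.
\end{corollary}

For instance, Lipschitz curves need a grid of order $m$ points, whereas increasing Lipschitz curves need only $\sqrt m$. These are uniform statements, and the worst template depends on $n$. For fixed $r$, the theorem shows that the grid condition of \cite{DLM} remains sufficient.

\appendix
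\section{Proofs and auxiliary lemmas}\label{s_proofs}

We first collect some tools. We then prove the results on fully observed curves, and finally the result on the discretized model.

\subsection{Preliminary results}

\paragraph{Polygonal curves.} For a non constant vector $u=(u_0,\dots,u_k)$, let $Z(u)\in\cF$ be the curve that runs through $u_0,\dots,u_k$ at constant speed. It reaches $u_j$ at the time
$$t_j(u)=\sum_{i\leq j}|u_i-u_{i-1}|\Big/\sum_{i\leq k}|u_i-u_{i-1}|.$$
Both $Z(u)$ and $t_j(u)$ are continuous in $u$. If the increments of $u$ and $u'$ have the same signs, zeros included, a piecewise linear $h\in\cH$ gives
\begin{equation}\label{e_poly}
\|Z(u)-Z(u')\circ h\|=|u-u'|_\infty.
\end{equation}

\paragraph{Smooth teeth.} Fix an even function $\psi$ supported on $[-1/2,1/2]$, smooth with negative derivative on $(0,1/2)$, equal to $1-|x|^\beta$ near $0$ and to $(1/2-|x|)_+^\beta$ near $\pm1/2$. A \emph{tooth} of height $a$, on an interval with center $x$ and length $\lambda$, is the function $a\psi((\cdot-x)/\lambda)$. Its derivatives of order at most $b$ vanish at the ends of the interval. By scaling, there is $c_0=c_0(\beta)$ such that a sum $F$ of teeth on non overlapping subintervals of $[0,1]$ satisfies
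\begin{equation}\label{e_teeth}
\|F\|_\beta\leq1/2\qquad\text{whenever }|a_i|\leq c_0\lambda_i^\beta\text{ for all }i.
\end{equation}

\begin{lemma}\label{l_upper}
Suppose that $\|\cG f-\cG g\|\leq\Delta$, and that $|f(t)-f(s)|\leq\rho(|\cG f(t)-\cG f(s)|)$ for all $s,t$, with $\rho$ non decreasing. Let $J(y)=[\tau_f(y-\Delta),\tau_f(y+\Delta)]$. Then $\tau_g(y)\in J(y)$, and $|f-f^*(y)|\leq\rho(\Delta)$ on $J(y)$. In particular,
$$\|f^*-g^*\|\leq\|f-g\|+\rho(\Delta).$$
\end{lemma}

\begin{proof}
The first claim holds because $\tau_g(y)$ is the length of $\{t:\cG g(t)\leq y\}$. The second holds because $\cG f\circ\tau_f$ is the projection onto an interval, and is therefore $1$-Lipschitz.
\end{proof}

\begin{lemma}\label{l_cont}
Let $f_k,f\in\cF$. If $f_k\to f$ and $f_k^*\to f^*$ uniformly, then $\tau_{f_k}(y)\to\tau_f(y)$ for every $y$.
\end{lemma}

\begin{proof}
We have $f\circ\tau_{f_k}\to f\circ\tau_f$. The variation of $f\circ\tau_{f_k}$ is $V_f(\tau_{f_k}(y))$ on $(-\infty,y]$, and $V_f(1)-V_f(\tau_{f_k}(y))$ on $[y,\infty)$. Lower semicontinuity of the variation on both half lines gives $V_f(\tau_{f_k}(y))\to V_f(\tau_f(y))$. Finally, $V_f$ is continuous and strictly increasing.
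\end{proof}

\begin{lemma}\label{l_path}
Suppose that $\kappa=\kappa_r(\cG)<\infty$. Let $s\mapsto u(s)$ be $1$-Lipschitz for $|\cdot|_\infty$, with $Z(u(s))\in\cF_r$. If the signs of the increments of $u(s)$ change only finitely many times, then $s\mapsto Z(u(s))^*$ is $\kappa$-Lipschitz.
\end{lemma}

\begin{proof}
The map $f\mapsto f^*$ is continuous on $\cF_r$, so the path is continuous. By \eqref{e_poly}, its pointwise Lipschitz constant is at most $\kappa$ outside a finite set.
\end{proof}

\subsection{Proofs for fully observed curves}

\subsubsection{Proof of Theorem~\ref{t_finite}}

\emph{Lower bound.} For $r=0$, compare $f$ with $f+\eps$. Now let $W=r+1\geq2$, and assume that $\kappa=\kappa_r(\cG)$ is finite. For $s\in[0,2]$ and integers $j$ with $|j-s|\leq(W+1)/2$, set
$$u_j(s)=(-1)^j\,(W/2-|j-s|).$$
Call these indices active. Give every other index $j$ with $|j|\leq W+3$ the value of the nearest active one. If $j$ and $j+1$ are active, then
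$$(-1)^j(u_j-u_{j+1})=W-|j-s|-|j+1-s|\geq0,$$
with equality exactly when one of them is at distance $(W+1)/2$ from $s$. So indices enter and leave the active set without a jump, and $u$ is $1$-Lipschitz. There are between $1$ and $W$ non zero increments, so $f_s=Z(u(s))$ lies in $\cF_r$. By Lemma~\ref{l_path}, $s\mapsto f_s^*$ is $\kappa$-Lipschitz.

The vector $u(2)$ is $u(0)$ shifted by two indices. Hence $f_2=f_0$ and $t_2(u(2))=t_0(u(0))$. Choose $y$ with $\tau_{f_0}(y)=t_0(u(0))$. Then
$$\tau_{f_0}(y)\leq t_1(u(0)),\qquad \tau_{f_2}(y)=t_2(u(2))\geq t_1(u(2)).$$
By Lemma~\ref{l_cont}, there is $s$ with $\tau_{f_s}(y)=t_1(u(s))$. With $e=|1-s|$, we get $f_s^*(y)=e-W/2$, whereas $f_0^*(y)=f_2^*(y)=W/2$. The distance from $s$ to $\{0,2\}$ is $1-e$, so $W-e\leq\kappa(1-e)$. This forces $e<1$ and $\kappa\geq W$.

\medskip\noindent
\emph{Upper bound for a fixed pattern of signs.} Fix alternating signs $\sigma_0,\dots,\sigma_r$. Let $Q$ be the convex set of non constant $u\in\mathbb R^{r+2}$ with $\sigma_j(u_{j+1}-u_j)\geq0$ for all $j$. For $\cG_{\rm C}$ and fixed $y$, the value $x=Z(u)^*(y)$ is continuous on $Q$. It equals $u_0$, or $u_{r+1}$, or solves, for some $k$,
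$$2y=\sum_{j<k}\sigma_j(u_{j+1}-u_j)+\sigma_k(2x-u_k-u_{k+1})-\sum_{j>k}\sigma_j(u_{j+1}-u_j).$$
In the last case $x$ is affine in $u$, with coefficients $\pm1/2$ at the two ends and $\pm1$ elsewhere. Being a continuous selection of these finitely many affine functions, $x$ is $(r+1)$-Lipschitz on $Q$.

For $\cG_{\rm D}$ and $\cG_{\rm N}$, the same computation gives coefficients whose absolute values add up to
$$|1-\sigma_0|+2k\qquad\text{and}\qquad 1+2k(1-y)+2(r-k)y,$$
where $0\leq y\leq1$ in the second case. The first sum reaches its maximum $2r+2$ for $\sigma_0=-1$ and $k=r$. The second approaches its supremum $2r+1$ when $k=r$, the first $r$ pieces are short and $y\to0$. Perturbing an interior point of $Q$ along the signs of the coefficients gives $\kappa_r(\cG_{\rm D})\geq2r+2$ and $\kappa_r(\cG_{\rm N})\geq2r+1$.

\medskip\noindent
\emph{Reduction to a fixed pattern.} Let $f,g\in\cF_r$, with $\eps=\|f-g\|$ small in terms of $f$. Let $u$ be the vector of node values of $g$, and let $Q$ be the corresponding set, possibly of lower dimension. The three upper bounds follow if we find $u'\in Q$ such that $|u-u'|_\infty\leq\eps$ and $Z(u')$ is a warping of $f$.

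Let $x_0<\dots<x_{k+1}$ be the nodes of $f$, and $v_l=f(x_l)$. Put $z_0=0$ and $z_{k+1}=1$. For $1\leq l\leq k$, let $z_l$ maximize or minimize $g$ on $[x_{l-1},x_{l+1}]$, according as $x_l$ is a maximum or a minimum of $f$. As $\eps\to0$, $z_l\to x_l$. So the $z_l$ are increasing, they are nodes of $g$, and $|g(z_l)-v_l|\leq\eps$.

Consider $J=[z_l,z_{l+1}]$, where $v_l<v_{l+1}$ say. On $J$ we have $v_l-\eps\leq g\leq v_{l+1}+\eps$. We also have $g(s)-g(t)\leq2\eps$ for $s<t$ in $J$. This is clear inside $[x_l,x_{l+1}]$. If $t>x_{l+1}$, then $f(t)\geq f(z_{l+1})$, so $g(t)\geq g(z_{l+1})-2\eps\geq g(s)-2\eps$. The case $s<x_l$ is symmetric.

Assign to each node $z$ of $g$ in $J$ the value
$$\max\Big(v_l,\ \max_{[z_l,z]}g-\eps\Big).$$
These values start at $v_l$, are non decreasing, and do not exceed $v_{l+1}$. They agree at the two ends of each descent of $g$, and are within $\eps$ of $g(z)$. Raise the last value to $v_{l+1}$. If the last piece of $g$ in $J$ is a descent, raise the previous value to $v_{l+1}$ too; at that node $g$ lies between $g(z_{l+1})\geq v_{l+1}-\eps$ and $v_{l+1}+\eps$. Doing this for every $l$ defines $u'$. \qed

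\subsubsection{Proof of Theorem~\ref{t_holder}}

The upper bound follows from Proposition~\ref{p_wiener} and Lemma~\ref{l_upper}, with $\rho(x)=x^{1/q}$.

For the lower bound, put $a=c_0(5N)^{-\beta}$ and $K=N-1$, where $N\geq11$ is the least integer for which $2a/K\leq\eps$. Then $a\geq c\eps^{\beta/(\beta+1)}$. Divide $[1/5,4/5]$ into three blocks of $N$ equal intervals. For $j=0,\dots,K$, put on the left, middle and right blocks teeth of respective heights
$$ja/K,\qquad a,\qquad (1-j/K)a.$$
Let $[x,x']$ be the support of their sum. Define $f_j$ by subtracting from this sum
$$\eta\,(1-t/x)_+^\beta+\eta\,\big((t-x')/(1-x')\big)_+^\beta.$$
For small $\eta>0$ we have $f_j\in\Sigma^\beta$ and $\|f_j-f_{j+1}\|\leq\eps$.

The curves $f_0$ and $f_K$ have the same node values, so they are warpings of each other. Choose $y$ such that, for both, $\tau(y)$ is the trough after the $N$th peak. Let $k_j$ be the number of peaks of the middle block that lie strictly before $\tau_{f_j}(y)$. Then $k_0=N$ and $k_K=0$.

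Suppose that $\|f_j^*-f_{j+1}^*\|<a/10$ for all $j$. We show that $k_{j+1}\geq k_j-1$, which is impossible since $K<N$. As $K\geq10$, either the left blocks of $f_j$ and $f_{j+1}$ both have height at most $0.6a$, or their right blocks do.

In the first case, $f_j^*$ equals $a$ at $k_j$ points to the left of $y$, separated by zeros. At the same points $f_{j+1}^*$ exceeds $0.9a$, and between them it falls below $0.1a$. These points therefore correspond to distinct teeth of $f_{j+1}$, none of them in the left block. Hence $k_{j+1}\geq k_j-1$. In the second case, apply this argument to the right of $y$, starting from $f_{j+1}$. It gives $N-k_j\geq N-k_{j+1}-1$, which is the same inequality. Thus $\omega(\cG,\Sigma^\beta;\eps)\geq a/10$. \qed

\subsubsection{A splitting argument}

The two remaining lower bounds use oscillations of many sizes. The idea of inserting new items repeatedly in a shrinking window was suggested by lower bounds for list labeling \cite{DSZ}. No result of that theory is used.

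A \emph{word} is a non zero vector $w=(w_1,\dots,w_R)$ of non negative \emph{letters}. Distances between words are measured by $|\cdot|_\infty$. Put $Z_w=Z(0,w_1,0,\dots,w_R,0)$. Each letter occupies a time interval of $Z_w$, reduced to a point if the letter is zero. Inserting zero letters does not change $Z_w$.

Fix $y$, and call $\tau_{Z_w}(y)$ the \emph{mark} of $w$. Let $T$ be a block of consecutive letters, all equal to the same height $a>0$ in both $w$ and $w'$. We say that $(w,w')$ \emph{sweeps} $T$ if the mark of $w$ is at or before the start of $T$ in $Z_w$, and the mark of $w'$ is at or after the end of $T$ in $Z_{w'}$.

We always start from the following words, made of three blocks of $N$ letters:
\begin{equation}\label{e_start}
w=(a,\dots,a;\ a,\dots,a;\ 0,\dots,0),\qquad w'=(0,\dots,0;\ a,\dots,a;\ a,\dots,a).
\end{equation}
They are at distance $a$, and $Z_w=Z_{w'}$. With $y=\cG Z_w(1/2)$, they sweep the middle block. This value of $y$ is kept from then on.

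\begin{lemma}\label{l_sweep}
Let $\bar w$ have positive letters, and suppose that $w\mapsto Z_w^*$ is continuous on the words $w\leq\bar w$. Suppose that two such words, at distance at most $d$, sweep $D$ letters of height $a$. Then there are words $v,v'\leq\bar w$ with positive letters such that
$$|v-v'|_\infty\leq d/D\qquad\text{and}\qquad\|Z_v^*-Z_{v'}^*\|\geq a/2.$$
\end{lemma}

\begin{proof}
Move along the segment joining the two words. The times of the start and of the peak of each letter are continuous, and so is the mark, by Lemma~\ref{l_cont}. So the mark meets in turn the start and the peak of each of the $D$ letters. Hence $Z_w^*(y)$ goes from $0$ to $a$ on $D$ non overlapping subsegments. One of them has length at most $d/D$. Apply $w\mapsto(1-\eta)w+\eta\bar w$ to its two ends, with $\eta>0$ small.
\end{proof}

\begin{lemma}\label{l_split}
Suppose that $(w,w')$ sweeps a block with halves $T_1$ and $T_2$, and that $|w-w'|_\infty\leq(2+\theta)\delta$ with $\theta,\delta>0$. Insert between the halves a block $B$ of any number of new letters. Then there is a pair of words that does one of the following:
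\begin{itemize}
\item[(i)] it sweeps $T_1$ or $T_2$, at distance at most $\delta$;
\item[(ii)] it sweeps $B$ with height $\delta$, at distance at most $\theta\delta$.
\end{itemize}
In these words the new letters are at most $\delta$, and the old ones lie between their values in $w$ and $w'$.
\end{lemma}

\begin{proof}
On the old letters, put
$$u=w+\frac{w'-w}{2+\theta},\qquad u'=w'-\frac{w'-w}{2+\theta}.$$
Give the new letters the value $0$ in $w,w'$ and the value $\delta$ in $u,u'$. The successive distances in $w,u,u',w'$ are at most $\delta$, $\theta\delta$ and $\delta$. If the mark of $u$ is at or after the start of $B$, then $(w,u)$ sweeps $T_1$. If the mark of $u'$ is at or before the end of $B$, then $(u',w')$ sweeps $T_2$. Otherwise $(u,u')$ sweeps $B$.
\end{proof}

When this lemma is iterated from \eqref{e_start}, all words are bounded by the \emph{envelope} $\bar w$, which equals $a$ on the $3N$ initial letters and equals the corresponding $\delta$ on each inserted block. We write $p=1/\beta$.

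\subsubsection{Proof of Theorem~\ref{t_incomp}}

Let $L\geq0$ be an integer, $N=2^L$ and $a=c_1N^{-\beta}$, with $c_1$ chosen below. Starting from \eqref{e_start}, apply Lemma~\ref{l_split} $L$ times. At step $k$, use
$$\delta_k=a(2+\theta)^{-k}\qquad\text{and}\qquad N_k=\lceil2^{pk/2}N\rceil\text{ new letters}.$$
The words then have at most $C_1N_k$ letters, where $C_1=C_1(\beta)$. Their curves have at most $2C_1N_k$ monotone pieces, so the local Lipschitz constant is at most $2AC_1N_k$. In case (ii), Lemmas~\ref{l_sweep} and~\ref{l_path} would give
$$\delta_k/2\leq2AC_1N_k\cdot\theta\delta_k/N_k.$$
We take $\theta=1/(5AC_1)$, so that case (i) occurs at every step. After $L$ steps, one letter of height $a$ is swept at distance at most $\delta_L$. Lemma~\ref{l_sweep} gives positive words $v,v'\leq\bar w$, at distance at most $\delta_L$, whose registered curves differ by at least $a/2$.

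The envelope satisfies
$$S=\sum_i\bar w_i^{\,p}\leq3Na^p+2Na^p\sum_{k\geq1}2^{-pk/2}\leq Cc_1^p.$$
Partition $[0,1]$ into intervals of lengths $\lambda_i=\bar w_i^{\,p}/S$. For small $c_1=c_1(\beta)$ we have $\bar w_i\leq c_0\lambda_i^\beta$. Put teeth of heights $v_i$, respectively $v_i'$, on these intervals. By \eqref{e_teeth}, we obtain two curves of $\Sigma^\beta$ at distance at most $\delta_L$, which are warpings of $Z_v$ and $Z_{v'}$. With $\gamma=\log_2(1+\theta/2)$, this shows that
$$\omega\big(\cG,\Sigma^\beta;\,c_12^{-L(\beta+1+\gamma)}\big)\geq c_12^{-L\beta-1}\qquad\text{for all }L\geq0.$$
The theorem follows because $\omega$ is non decreasing in $\eps$. \qed

\subsubsection{Proof of Theorem~\ref{t_log}}

\emph{Upper bound.} Taking $K=\lceil\eps^{-p}\rceil$ in \eqref{e_h2}, the two clocks differ by at most $\Delta=C\eps\log(1/\eps)$. By \eqref{e_h1} and Lemma~\ref{l_upper}, the modulus is at most $\eps+k^{-\beta}+k\Delta$ for every $k\geq1$. Take $k=\lceil\Delta^{-1/(\beta+1)}\rceil$.

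\medskip\noindent
\emph{Lower bound.} Write $\omega(\eps)=\omega(\cG,\cO^\beta;\eps)$. We may assume that $\omega(\eps)\to0$, since otherwise the limit superior is infinite. Registration is then continuous on $\cO^\beta$.

If $Z_w$ has $k$ alternating increments of size at least $\delta$, then at least $k/2$ letters of $w$ are at least $\delta$. Hence $Z_w\in\cO^\beta$ for all $w\leq\bar w$, provided that
\begin{equation}\label{e_adm}
\#\{i:\bar w_i\geq\delta\}\leq\delta^{-p}/2\qquad\text{for all }\delta>0.
\end{equation}
Under this condition, Lemma~\ref{l_sweep} and \eqref{e_poly} show that sweeping $D$ letters of height $a$ at distance at most $d$ implies
\begin{equation}\label{e_sweep}
\omega(d/D)\geq a/2.
\end{equation}

Let $c_2=(1-2^{-p})/6$ and $L(\delta)=\lfloor\log_2(c_2\delta^{-p})\rfloor$. Take an arbitrarily small $a_0$, with $L(a_0)\geq1$, and start from \eqref{e_start} with $a=a_0$ and $N=2^{L(a_0)}$. We apply Lemma~\ref{l_split} repeatedly, with $\theta\leq1$. If $d$ is the current bound on the distance, we use $\delta=d/(2+\theta)$ and insert $2^{L(\delta)}$ letters. The new bound on the distance is at most $\delta$. So each inserted height is at most half the previous one, and the first is at most $a_0/2$. The left side of \eqref{e_adm} is thus at most $3c_2\delta^{-p}/(1-2^{-p})$, and \eqref{e_adm} holds throughout.

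It remains to choose $\theta$. Put $M=3+3p$. We proceed in phases $i=0,1,\dots$. Phase $i$ begins with a pair that sweeps $2^{L_i}$ letters of height $a_i$ at distance at most $a_iM^{-i}$, where $L_i=L(a_i)$. We claim that for some $i$,
\begin{equation}\label{e_goal}
\omega\Big(\frac{2Ma_i}{L_i2^{L_i}}\Big)\geq\frac{a_i}2.
\end{equation}
If $M^i\geq L_i$, this follows at once from \eqref{e_sweep}. Otherwise, apply Lemma~\ref{l_split} up to $L_i$ times with $\theta=M^{-i-1}$. There are two possibilities.

Suppose first that case (i) occurs all $L_i$ times. Then one letter of height $a_i$ is swept at distance at most
$$\frac{a_i}{M^i\,2^{L_i}(1+\theta/2)^{L_i}}\leq\frac{a_i}{M^i\,2^{L_i}\,L_i\theta/2}=\frac{2Ma_i}{L_i2^{L_i}},$$
and \eqref{e_goal} follows from \eqref{e_sweep}.

Suppose instead that case (ii) occurs at some step, and stop at the first such step. The resulting pair begins phase $i+1$, with $a_{i+1}=\delta$. Since $M^i<L_i\leq2^{L_i}$,
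$$a_{i+1}\geq a_iM^{-i}3^{-L_i}\geq a_i6^{-L_i},\qquad\text{so that}\qquad L_{i+1}\leq L_i+1+pL_i\log_26\leq(M-1)L_i.$$
This cannot happen in every phase, as we would have $M^i<L_i\leq(M-1)^iL_0$ for all $i$. The claim is proved.

The argument $\eps$ of $\omega$ in \eqref{e_goal} satisfies $\eps\asymp a_i^{1+p}/\log(1/a_i)$. Hence $a_i\asymp(\eps\log(1/\eps))^{\beta/(\beta+1)}$. Since $a_i\leq a_0$ and $a_0$ is arbitrarily small, the theorem follows. \qed

\subsection{Proof for the discretized model}

We prove Theorem~\ref{t_grid}. Put $\xi=\min(r+1,n^{\beta/(\beta+1)})\,n^{-\beta}$.

\medskip\noindent
\emph{Upper bound.} Fix a dense sequence in $\Sigma^\beta\cap\cF_r$. Let $g_i$ be its first element that is within $n^{-\beta}$ of $f_i=f\circ h_i^{-1}$ on the grid. Then $\|g_i-f_i\|\leq Cn^{-\beta}$. This is trivial if $n\leq b$. Otherwise, on any $b+1$ consecutive cells, $g_i-f_i$ is within $Cn^{-\beta}$ of a polynomial of degree $b$, and this polynomial is controlled by its values at the grid points.

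If $r+1\leq n^{\beta/(\beta+1)}$, use $\cG_{\rm C}$. On any interval, the variations of two curves of $\cF_r$ differ by at most $2(r+1)$ times their distance. So Lemma~\ref{l_upper} applies to $(f_i,g_i)$ with $\Delta=C(r+1)n^{-\beta}$ and $\rho(x)=x$. Otherwise use $\cG_q$, with $\Delta=Cn^{-\beta}$ and $\rho(x)=x^{1/q}$. In both cases $\rho(\Delta)\leq C\xi$.

The function $T=m^{-1}\sum_i\tau_{g_i}$ maps $\mathbb R$ onto $[0,1]$. For $t\in[0,1]$, choose $y$ with $T(y)=t$ by a fixed rule, and set
$$\widehat f(t)=\frac1m\sum_{i=1}^mg_i^*(y).$$
Since $f_i^*=f^*$, Lemma~\ref{l_upper} gives $|\widehat f(t)-f^*(y)|\leq C\xi$. Let $J(y)$ be the interval of that lemma for $f$, and let $\bar h=m^{-1}\sum_ih_i$. As $\tau_{f_i}=h_i\circ\tau_f$, we have $\tau_{g_i}(y)\in h_i(J(y))$. Averaging gives $\bar h^{-1}(t)\in J(y)$. Therefore
$$\|\widehat f-f\circ\bar h^{-1}\|\leq C\xi.$$

The curves are $1$-Lipschitz, so $|f(t)-f(s)|\leq H(t)-H(s)$ for $s<t$. Taking expectations shows that $f_{ES}$ is $1$-Lipschitz, whence $\|f\circ\bar h^{-1}-f_{ES}\|\leq\|\bar h-\phi\|$. Given the $h_i$, draw independent $X_i$ with distribution functions $h_i$. Unconditionally they are i.i.d.\ with distribution function $\phi$, and $\bar h$ is the conditional expectation of their empirical distribution function $F_m$. The inequality $\mathbf P(\|F_m-\phi\|>x)\leq2e^{-2mx^2}$ of \cite{Mas}, together with Jensen's inequality, gives $\bE\|\bar h-\phi\|\leq Cm^{-1/2}$.

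\medskip\noindent
\emph{Lower bound of order $m^{-1/2}$.} Let $f(t)=t/2$ and $h^{-1}(t)=t+t(1-t)/2$. Let $H$ equal $h$ with probability $\pi$, and the identity otherwise. Compare $\pi=1/2$ with $\pi=1/2+1/(4\sqrt m)$. The Kullback divergence of the second law of the data from the first is at most $1/4$, so their total variation distance is less than $1/2$. The two functions $\phi$ are $2$-Lipschitz and differ by $cm^{-1/2}$, so the structural expectations differ by at least $cm^{-1/2}$. Le Cam's two point argument gives the bound.

\medskip\noindent
\emph{Lower bound of order $\xi$.} Let $J$ be the largest positive integer such that
$$4J+9\leq r\qquad\text{and}\qquad3(2J+3)(1+J)^{1/\beta}<n.$$
If there is none, then $\xi\leq Cn^{-\beta}$. It then suffices to compare, without warping, the increasing curves $t/2$ and $t/2+cn^{-\beta}\psi(nt-1/2)$, which agree on the grid. So assume that $J$ exists. By maximality, $Jn^{-\beta}\geq c\xi$.

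Put $K=2J+3$ and
$$(e_0,\dots,e_K)=(0,0,1,2,\dots,J,J,\dots,2,1,0,0),\qquad A_j=c_0(2n)^{-\beta}(1+\eta e_j),$$
where $\eta=\eta(\beta)\in(0,1)$ is small. Let $k_j$ be the least odd integer that is at least $(1+\eta e_j)^{1/\beta}$. Starting from $0$, lay down consecutive intervals $I_1,\dots,I_K$, where $I_j$ consists of $k_j$ grid cells. They fit strictly inside $[0,1]$ by the choice of $J$. We have $A_j\asymp|I_j|^\beta$, with constants that do not depend on $\eta$. Note that $I_1$ and $I_K$ are single cells. Define two curves as follows.
\begin{itemize}
\item The curve $f$ has teeth of heights $A_0$ and $A_1$ on the two halves of $I_1$. For $j\geq2$, it has a tooth of height $A_j$ on $I_j$.
\item For $j<K$, the curve $g$ is on $I_j$ the sum of a tooth of height $A_j$ and of a tooth of height $A_{j-1}-A_j$ on the central cell. It has teeth of heights $A_{K-1}$ and $A_K$ on the two halves of $I_K$.
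\item On the rest of $[0,1]$, both consist of the same small tooth.
\end{itemize}
The two curves agree on the grid, and $\|f\|_\beta,\|g\|_\beta\leq1$ by \eqref{e_teeth}.

The slope of a tooth of height $a$ and width $\lambda$ has size of order $|a|\lambda^{-\beta}d^{\beta-1}$, where $d$ is the distance to the nearest of its center and its two ends. As $\beta\geq1$, the slope of each central correction is at most $C\eta$ times that of the tooth it corrects. Choose $\eta$ so that $C\eta\leq1/2$. Then, for $j<K$, $g$ has on $I_j$ a single peak, of height $A_{j-1}$.

Thus both curves have the successive peaks $A_0,\dots,A_K$, separated by zeros and followed by the common tooth. They have $4J+9$ turning points, and $g=f\circ h^{-1}$ for some $h\in\cH$. Integrating the slope estimate shows that, on a branch between $0$ and $A_j$, either curve has at level $v$ a slope of size $\asymp\min(v,A_j-v)^{1-1/\beta}$. Hence $h'\asymp1$ away from the nodes, and $h$ and $h^{-1}$ are $C$-Lipschitz.

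Now compare two models with template $f$. In the first, $H$ is the identity. In the second, $H$ is the identity or $h$, with equal probabilities. Both produce the same deterministic data. The map $h$ sends the center of $I_{J+1}$ to the center of $I_{J+2}$, and these two intervals have the same length. So, in the second model, $\phi$ sends the center of $I_{J+1}$ to their common endpoint $z$. Consequently $f_{ES}(z)=0$ in the first model, and $f_{ES}(z)=A_{J+1}$ in the second. Every estimator has risk at least $A_{J+1}/2\geq cJn^{-\beta}\geq c\xi$ in one of them. \qed

\end{document}
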